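# Lossless Pruning of Deep Neural Networks Through Heavy-Tailed Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mozafarinia and Yasaei Sekeh proposed to explain pruning by centring a probability distribution at the trained parameters, and asked whether the choice of distribution matters. We show that its tail decides whether pruning can be lossless. A network with bounded activations and Cauchy noise on its neurons is *exactly* a mixture of deterministic sparse networks: on every input, the joint law of all neurons is the same. A neuron whose weights have $\ell_1$ norm $\rho$, in units of the noise, keeps at most $8\rho^2+4\rho$ of them on average, whatever the width and depth. We determine the optimal number for every weight vector, up to a universal constant. With any lighter tail, not one weight can be removed losslessly. If a small extra loss is allowed, the worst-case number of weights needed by $N$ neurons with Student-$t_\nu$ noise has order $N$ for $\nu\le1$, $N^{2-1/\nu}$ for $1<\nu<2$, and $N^{3/2}$ for $\nu>2$. Finally, when the weights are also noisy and possibly shared, we identify the asymptotically optimal lossless density through a Christoffel function.

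## 1 Introduction

Trained deep networks tolerate random perturbations, and they tolerate the removal of most of their weights. Mozafarinia and Yasaei Sekeh [1] study pruning through a *probabilistic latent space*, a distribution whose location parameter is the weight vector. They relate the performance of a pruned network to its Euclidean distance from the original (AP2) and to the Kullback–Leibler (KL) divergence between the two latent distributions (AP3). Their experiments use Gaussian and Student-$t$ distributions.

Three questions remain after their work. What sparsity does a latent space make achievable? Can a different distribution do better than the Gaussian, for which AP3 is essentially AP2? Does optimal pruning retain the mutual information between layers? We answer these questions for networks run with parameters drawn from the latent space.

*Core idea of the analysis:* A neuron sees its parameters through a single inner product. Two very different distributions on parameters can therefore induce the same distribution on all activations. We look for the sparsest distribution that is indistinguishable, in this sense, from the latent one.

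*Structure of the pruning map:* We keep the largest weights of each neuron and sample the others in proportion to their magnitudes. Ordinary sampling has an error whose law depends on the input. We give each sample a random coefficient and correct the bias, so that the error has the same Cauchy law for every input.

*Why exactness matters:* An approximate guarantee must be propagated through the later layers, which brings in Lipschitz constants or a sum over neurons. An identity in distribution leaves nothing to propagate. It holds at any depth, even for discontinuous activations.

**Main Contributions:**

1. We construct lossless prunings for Cauchy latent spaces and prove that they are optimal, up to a universal constant, for every choice of weights (Theorem 3.2). They preserve all mutual informations between layers (Corollary 3.3).
2. We prove that the Cauchy tail is the threshold for lossless pruning (Theorem 3.4). For approximate pruning, we find the optimal sparsity for the Gaussian and every Student-$t$ law (Theorem 3.5).
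3. For noisy and shared weights, we find the limiting optimal density with its exact constant. For small weights, it is proportional to the KL divergence precisely when $2<\nu\le4$ (Theorem 3.6).

**Notations.** The number of nonzero entries of $v$ is $\|v\|_0$, and $\langle x\rangle=1+|x|$. The Student law $t_\nu$ has density proportional to $(1+x^2/\nu)^{-(\nu+1)/2}$, and $t_\infty$ is the standard Gaussian. We write $\Xi$ for a standard Cauchy ($t_1$) variable independent of everything else, and $\hat f$ for a Fourier transform. Positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

A network has $N$ neurons with weights $w_j\in\mathbb R^{n_j}$ and biases $b_j$. On input $x$, it computes in order
$$z_j=b_j+\langle w_j,h_j\rangle,\qquad h_j=h_j(x,z_1,\dots,z_{j-1})\in[-1,1]^{n_j}.$$
The measurable maps $h_j$ are arbitrary, and we call them the *wiring*. They contain the activation functions, skip connections and any unpruned modules. Weights are unshared until Section 3.3.

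**Definition 2.1 (Latent network).** Given a law $P$ on $\mathbb R$ and scales $\tau_j>0$, the latent network replaces each $b_j$ by $b_j+\tau_jZ_j$, with independent $Z_j\sim P$. For a distribution of data $(x,y)$ and a measurable loss $\ell(x,y,z)\in[0,1]$, its expected loss $\mathcal L$ is the *latent loss*.

**Definition 2.2 (Lossless pruning).** A pruning is a random parameter set $(\beta_j,v_j)_{j\le N}$, drawn independently of the data and then run without further noise. It is *lossless* if, for every wiring and input, $(z_1,\dots,z_N)$ has the same law as in the latent network. The *optimal sparsity* $k^*$ is the infimum of $\mathbb E\sum_j\|v_j\|_0$ over lossless prunings.

As in pruning with fine-tuning, the surviving parameters may change. Taking constant wirings shows that a lossless pruning satisfies
$$\beta_j+\langle v_j,h\rangle\overset d=b_j+\langle w_j,h\rangle+\tau_jZ_j\qquad\text{for all }h\in[-1,1]^{n_j}.\tag{1}$$
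Conversely, independent pairs $(\beta_j,v_j)$ that satisfy (1) form a lossless pruning, by induction on $j$.

**Definition 2.3 (Mean bandwidth).** A real random variable $D$ has mean bandwidth at most $\bar T$ if it can be coupled with a variable $T>0$ such that $\mathbb ET\le\bar T$ and $\mathbb E[e^{i\theta D}\mid T]=0$ for $|\theta|>T$.

**Example: Cauchy noise.** Let $F$ have the characteristic function $(1-|\theta|)_+$, and let $T$ be independent of $F$ with density $a^2te^{-at}$ on $(0,\infty)$. Then
$$\mathbb Ee^{i\theta F/T}=\int_{|\theta|}^\infty(t-|\theta|)a^2e^{-at}\,dt=e^{-a|\theta|}.$$
Thus $a\Xi$ has mean bandwidth at most $\mathbb ET=2/a$. This is Pólya's representation [2, Ch. XV].

## 3 Theoretical Analysis

Complete proofs are given in the Appendix.

### 3.1 Lossless Pruning in the Cauchy Latent Space

**Lemma 3.1.** *Let $D$ have mean bandwidth at most $\bar T$, let $g>0$, and let $w\in\mathbb R^n$ have $\|w\|_1=R>0$. There is a random pair $(\beta,v)$ with $\operatorname{supp}v\subseteq\operatorname{supp}w$ and $\mathbb E\|v\|_0\le\bar T(R^2+g^2)/g$ such that*
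$$\beta+\langle v,h\rangle\overset d=\langle w,h\rangle+D+g\,\Xi\qquad\text{for all }h\in[-1,1]^n.$$

**Proof sketch of Lemma 3.1:** Put $\alpha=(R^2+g^2)/g$ and $\phi=2\arctan(g/R)$. Draw $(D,T)$, and then $M\sim\mathrm{Poisson}(\alpha T)$. For each $t\le M$, draw independently a uniform sign $\eta_t$, an index $I_t$ with $\mathbb P(I_t=i)=|w_i|/R$, and a coefficient $J_t$ with
$$\mathbb P(J_t=\phi+2\pi k)=\frac{4\sin^2(\phi/2)}{(\phi+2\pi k)^2},\qquad k\in\mathbb Z.\tag{2}$$
With $e_i$ denoting the coordinate vectors, set
$$\beta=D+\frac1{2T}\sum_{t\le M}J_t\eta_t,\qquad v=\frac1{2T}\sum_{t\le M}J_t\operatorname{sgn}(w_{I_t})\,e_{I_t}.\tag{3}$$
The characteristic function of $J_t$ is affine on $[0,1]$. Frequencies below $T$ therefore depend on $h$ only through $\langle w,h\rangle$, and $D$ removes all higher frequencies.

Let $\rho_s(w)$ be the $\ell_1$ norm of $w$ after its $s$ entries of largest magnitude are deleted. Define
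$$\kappa(w)=\min_{s\ge0}\big\{s+4\rho_s(w)+8\rho_s(w)^2\big\}.$$

**Theorem 3.2.** *There is a universal constant $c>0$ such that every network with Cauchy noise satisfies*
$$c\sum_{j=1}^N\kappa(w_j/\tau_j)\le k^*\le\sum_{j=1}^N\kappa(w_j/\tau_j).$$

For instance, a neuron that averages $n$ inputs under noise of scale $1/2$ is simulated exactly with at most 40 weights on average, however large $n$ is. The pruning that attains the upper bound uses no data and selects weights by magnitude alone.

**Corollary 3.3.** *Write $\kappa_j=\kappa(w_j/\tau_j)$ and $\kappa_*=\max(1,\max_j\kappa_j)$. With Cauchy noise, the following hold for every wiring, data distribution and loss.*

*(a) For each $\delta\in(0,1)$, some deterministic pruned network has loss at most $\mathcal L+\delta$ and at most $2\sum_j\kappa_j+\kappa_*\log_2(1/\delta)$ nonzero weights.*

*(b) All mutual informations among the input, the label and the layers are the same in the randomly pruned network as in the latent network.*

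The accuracy $\delta$ enters (a) through one additive logarithm for the whole network. In (b), the randomness of the pruning takes the place of the latent noise.

For unbounded activations such as ReLU, suppose that the latent network has some $\|h_j\|_\infty>B$ with probability at most $\delta$. We may prune the network clipped at $B$, which replaces $w_j$ by $Bw_j$ in the bound. Clipped and unclipped runs agree until an activation exceeds $B$. The two unclipped laws are therefore within total variation distance $\delta$.

### 3.2 Which Latent Spaces Explain Sparsity?

**Theorem 3.4.** *(a) If $Z\sim P$ satisfies $\liminf_{t\to\infty}t\,\mathbb P(|Z|>t)=0$, then every lossless pruning has $v_j=w_j$ almost surely for all $j$. This covers the Gaussian and $t_\nu$ with $\nu>1$.*

*(b) If $P=t_\nu$ with $0<\nu\le1$, then $k^*\le\sum_j\kappa(C_\nu w_j/\tau_j)$.*

One might suspect that this threshold disappears once a small error is allowed. It persists as a change of exponent.

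Take $P=t_\nu$ and $\tau_j=1$. Let $k_\nu(N,R,\varepsilon)$ be the least $k$ with the following property. For every network with $N$ neurons and all $\|w_j\|_1\le R$, every data distribution and every loss, some deterministic parameter set with at most $k$ nonzero weights has loss at most $\mathcal L+\varepsilon$. These parameters may depend on the wiring, the data and the loss, so arbitrary retraining is allowed.

**Theorem 3.5.** *Fix $\nu\in(0,\infty]$ and $0<\varepsilon\le1/100$. For all sufficiently large $N$ and $R$, with thresholds and constants depending only on $\nu$ and $\varepsilon$,*
$$k_\nu(N,R,\varepsilon)\asymp R^2\cdot\begin{cases}N,&0<\nu\le1,\\ N^{2-1/\nu},&1<\nu<2,\\ N^{3/2}/\sqrt{\log N},&\nu=2,\\ N^{3/2},&2<\nu\le\infty.\end{cases}$$
*The lower bounds hold even for one-layer networks whose noiseless loss is zero.*

Tolerance to Cauchy noise thus guarantees a constant number of weights per neuron. Tolerance to Gaussian noise guarantees only about $\sqrt N$ per neuron.

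### 3.3 When Does the Divergence Predict Sparsity?

We now perturb the weights as well, as in [1], and allow weight sharing. The neurons are divided into groups of size at most $m$. Each group shares one weight vector, as the positions of a convolutional filter do, and each neuron has its own bias. There are $d$ distinct weights $w_e$.

The latent network uses the weights $w_e+\sigma Z'_e$ and the biases $b_j+\tau Z_j$, where all noise variables are independent with law $t_\nu$. Definition 2.2 applies as before, with each shared weight counted once. Define the Christoffel function
$$\lambda_\nu(u)=\min\big\{\mathbb E\,p(Z)^2:\ p\text{ a real polynomial},\ \deg p<\nu/2,\ p(u)=1\big\},\qquad Z\sim t_\nu.$$

**Theorem 3.6.** *Fix $0<\nu<\infty$ and $A<\infty$. There is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that whenever all $|w_e|\le A\sigma$,*
$$0\le\frac{k^*}d-\frac1d\sum_e\big(1-\lambda_\nu(w_e/\sigma)\big)\le\omega(m\sigma/\tau).$$
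*For Gaussian noise, $k^*=d$.*

With fan-in $n$ and the natural scaling $\sigma=\tau/\sqrt n$, the error vanishes when $m=o(\sqrt n)$. The formula has three regimes.

- For $\nu\le2$, we have $\lambda_\nu=1$. The optimal density tends to zero, even if the KL divergence per weight stays bounded away from zero.
- For $2<\nu\le4$, weight $e$ contributes $w_e^2/(w_e^2+\sigma^2\nu/(\nu-2))$. The Fisher information of $t_\nu$ is $(\nu+1)/(\nu+3)$. So, to leading order in $w_e/\sigma$, this contribution is $\frac{2(\nu-2)(\nu+3)}{\nu(\nu+1)}$ times the KL divergence between the latent laws centred at $w_e$ and at $0$. This is one weight per nat at $\nu=3$, and $7/5$ weights per nat at the value $\nu=4$ used in [1].
- For $\nu>4$, we have $\lambda_\nu(0)<1$. A positive fraction of the weights is needed even when the divergence is zero.

## 4 Related Work

Arora et al. [3] derive compressibility from noise stability, and Baykal et al. [4] prune by sensitivity sampling. Zhang et al. [5] locate a pruning threshold using a quadratic approximation of the loss. More recently, Koyuncu [6] analyses how the error of magnitude pruning accumulates with depth. Wang, Wang and Ziyin [7] obtain width-independent compression for analytic activations in fixed input dimension. These guarantees are approximate and refer to the noiseless network. Ours refer to the latent network, and in return they can be exact and need no smoothness.

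The closest technique is that of Fathollah Pour and Ashtiani [8], who add Gaussian noise between layers so that total variation errors compose. We use this principle for the upper bounds in Theorem 3.5. Fast dropout [9] and variational dropout [10] rest on an approximate correspondence between random masks and Gaussian noise. The second regime of Theorem 3.6 makes their variance-matching formula exact. Heavy tails have been linked to compression through the distribution of trained weights [11, 12]. Our mechanism is different and applies even when all weights are equal. We know of no earlier exact equivalence between additive neuron noise and sparsity.

Sampling in proportion to magnitude is Maurey's method [13]. Making an error independent of the signal is the idea behind dithering and Widrow's quantization theorem [14], and behind compression with exact error distributions [15]. Exact sampling from an unknown mean is the subject of Bernoulli factories [16]. Lemma 3.1 can be read as such a factory whose output must be affine in the samples. Characteristic functions that agree on an interval [2, Ch. XV] and the extremal role of Christoffel functions [17] are classical.

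## 5 Conclusion

The tail of the latent distribution determines how much sparsity it guarantees. Cauchy noise on the neurons is equivalent to pruning to a fan-in that does not depend on the size of the network. Lighter tails admit no such equivalence, and for Student and Gaussian laws we have determined the cost.

The results have limits. They are useful when the latent loss is small, and we have not measured that loss on trained models. The surviving weights in (3) are heavy-tailed. The lower bounds concern worst-case wirings or losses, so a particular task may allow more pruning.

**Going ahead**, it would be useful to find the rate in Theorem 3.6, and to test whether training with Cauchy neuron noise and a penalty on $\sum_j\kappa_j$ gives competitive sparse models.

## A Proofs

For a uniform sign vector $\xi$, the Paley–Zygmund inequality gives
$$\mathbb P\big(|\langle u,\xi\rangle|\ge\|u\|_2/2\big)\ge3/16.\tag{4}$$
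We also use the strictly convex function $\psi(x)=\sqrt{1+x^2}$ and its second difference
$$\Delta(x,u)=\psi(x+u)+\psi(x-u)-2\psi(x).$$
This difference is positive for $u\ne0$ and increasing in $|u|$.

### A.1 Proof of Lemma 3.1

The function $G(u)=e^{-i\phi u}\big(1+u(e^{i\phi}-1)\big)$ satisfies $G(0)=G(1)=1$. Integration by parts gives
$$\int_0^1G(u)e^{-2\pi iku}\,du=\frac{2-2\cos\phi}{(\phi+2\pi k)^2}.$$
These coefficients are summable, so the Fourier series converges to $G$ on $[0,1]$. Hence (2) is a probability distribution, and
$$\mathbb Ee^{iuJ_t}=1+u(e^{i\phi}-1),\qquad0\le u\le1.\tag{5}$$

Fix $h$ and put $X_t=\operatorname{sgn}(w_{I_t})h_{I_t}$. Then $X_t\in[-1,1]$ has mean $\langle w,h\rangle/R$. By (3),
$$\beta+\langle v,h\rangle=D+\sum_{t\le M}\frac{J_t(\eta_t+X_t)}{2T}.$$
Let $0\le\theta\le T$. Apply (5) when $\eta_t=1$, and its complex conjugate when $\eta_t=-1$. Given $T$ and $X_t$, one summand has the characteristic function
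$$1+\frac\theta{4T}\big[(1+X_t)(e^{i\phi}-1)+(1-X_t)(e^{-i\phi}-1)\big]=1+\frac\theta{2T}\big[\cos\phi-1+iX_t\sin\phi\big].$$
Since $\sin\phi=2R/\alpha$ and $1-\cos\phi=2g/\alpha$, its average over $X_t$ is
$$1+\frac{\theta}{\alpha T}\big(i\langle w,h\rangle-g\big).$$
The Poisson sum therefore has the characteristic function $e^{i\theta\langle w,h\rangle-g\theta}$. It is independent of $D$ given $T$, so
$$\mathbb E\big[e^{i\theta(\beta+\langle v,h\rangle)}\mid T\big]=\mathbb E\big[e^{i\theta D}\mid T\big]\,e^{i\theta\langle w,h\rangle-g\theta}.$$
For $\theta>T$ both sides vanish, so the identity holds for all $\theta\ge0$. Averaging over $T$ proves equality in law. Finally, $\mathbb E\|v\|_0\le\mathbb EM\le\alpha\bar T$. ∎

### A.2 Proof of Theorem 3.2

By (1), it suffices to treat one neuron with $b=0$ and $\tau=1$.

*Upper bound.* Let $s$ attain the minimum in $\kappa(w)$, and keep the $s$ largest weights unchanged. If $\rho=\rho_s(w)$ is zero, take $\beta=\Xi$. Otherwise, apply Lemma 3.1 to the remaining weights. Use $g=\rho/(1+2\rho)$, and take $D$ from the Example with $a=1-g$. Then $D+g\Xi$ is standard Cauchy, and
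$$\mathbb EM=\frac{2(\rho^2+g^2)}{g(1-g)}=8\rho^2+\frac{4\rho}{1+\rho}\le8\rho^2+4\rho.$$

*Lower bound.* Let $(\beta,v)$ satisfy (1), and put $u=v-w$ and $k=\mathbb E\|v\|_0$. Both $\beta$ and $\beta+\langle u,h\rangle$ are standard Cauchy, and $\mathbb P(|\Xi|>30)\le1/30$. Hence
$$\mathbb P(|\langle u,h\rangle|>60)\le1/15\qquad\text{for every }h\in[-1,1]^n.$$
Averaging over sign vectors and using (4) gives $\mathbb P(\|u\|_2>120)\le16/45$. Markov's inequality gives $\mathbb P(\|v\|_0>2k)\le1/2$.

These three bounds sum to less than one. So some outcome has $s=\|v\|_0\le2k$ and
$$60\ge\langle w-v,\operatorname{sgn}w\rangle\ge\rho_s(w)-\sqrt s\,\|u\|_2\ge\rho_s(w)-120\sqrt s.$$
It follows that $\kappa(w)\le C(1+k)$.

On the event $v=0$, the inputs $h=\pm\operatorname{sgn}w$ give the same output. Writing $\rho_0=\|w\|_1$, we obtain
$$k\ge\mathbb P(v\ne0)\ge\mathbb P(\Xi+\rho_0>0)-\mathbb P(\Xi-\rho_0>0)=\tfrac2\pi\arctan\rho_0\ge\tfrac12\min(1,\rho_0).$$
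If $\rho_0\ge1$, then $\kappa(w)\le3Ck$. If $\rho_0<1$, then $\kappa(w)\le12\rho_0\le24k$. ∎

### A.3 Proof of Corollary 3.3

In the construction above, neuron $j$ keeps at most $s_j+M_j$ weights. The $M_j$ are independent, and their means $\mu_j$ satisfy $s_j+\mu_j\le\kappa_j$. Integrating the Poisson generating function against the density of $T$ gives
$$\mathbb E\,2^{M_j/\kappa_*}\le\mathbb E(1+1/\kappa_*)^{M_j}=\Big(1-\frac{\mu_j}{2\kappa_*}\Big)^{-2}\le4^{\mu_j/\kappa_*}.$$
Here we used $2^y\le1+y$ and $(1-y/2)^{-2}\le4^y$ for $y\in[0,1]$.

By Markov's inequality, the sparsity bound in (a) holds with probability at least $1-\delta$. Conditioned on that event, the expected loss is at most
$$\min\big(1,\mathcal L/(1-\delta)\big)\le\mathcal L+\delta.\tag{6}$$
Some outcome does at least as well, which proves (a). Part (b) holds because the joint laws of $(x,y,z)$ coincide. ∎

### A.4 Two Auxiliary Lemmas

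**Lemma A.1.** *Let $q$ be a $C^2$ probability density with $|q''(x+y)|\le Bq(x)\langle y\rangle^p$ for all $x,y$, where $p\ge0$. Then $q$ has mean bandwidth at most a constant that depends only on $B$ and $p$.*

*Proof.* Choose an integer $r$ with $2r>p+3$. Let $K$ be the density proportional to $(\sin(x/2r)/x)^{2r}$, and put $K_t(x)=tK(tx)$. Then $\hat K_t$ vanishes outside $[-t,t]$. Since $K$ is even, Taylor's theorem gives
$$|q*K_t-q|\le B'q/t^2\qquad(t\ge1),$$
where $B'$ depends only on $B$ and $p$.

Put $T_0=\max(1,\sqrt{2B'})$ and $S_k=(1-4^{-k})\,q*K_{2^kT_0}$. Then $S_0=0$, $S_k\to q$, and
$$S_{k+1}-S_k\ge4^{-k}\big(\tfrac34-\tfrac58\big)q\ge0.$$
This increment has mass $\frac344^{-k}$ and bandwidth at most $2^{k+1}T_0$. The increments express $q$ as a mixture with mean bandwidth at most $3T_0$. ∎

From now on, $f$ is the density of $t_\nu$, and constants may depend on $\nu$. For finite $\nu$ and $k\le3$,
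$$f(x)\asymp\langle x\rangle^{-\nu-1},\qquad|f^{(k)}(x+y)|\le Cf(x)\langle y\rangle^{\nu+1}.\tag{7}$$
Let $c_g$ denote the density of $g\Xi$.

**Lemma A.2.** *Let $\nu<\infty$ and $0<g\le\sqrt\nu/2$. There is a smooth real function $f_g$ with $\int f_g=1$, $f_g*c_g=f$, and*
$$|f_g-f|+|f_g''-f''|\le Cg\langle x\rangle^{-2}.$$

*Proof.* The function $f$ is holomorphic for $|\operatorname{Im}z|<\sqrt\nu$. It satisfies $|f^{(k)}(x+iy)|\le C_k\langle x\rangle^{-\nu-1-k}$ for $|y|\le\sqrt\nu/2$. Define
$$f_g(x)=f(x+ig)+f(x-ig)-(f*c_g)(x).$$
Then $\hat f_g=(e^{g\theta}+e^{-g\theta}-e^{-g|\theta|})\hat f=e^{g|\theta|}\hat f$, which gives the two identities.

Let $u$ be $f$ or $f''$. Taylor's theorem gives $|u(x+ig)+u(x-ig)-2u(x)|\le Cg^2\langle x\rangle^{-3}$. It remains to bound
$$(u*c_g-u)(x)=\tfrac12\int\big[u(x+y)+u(x-y)-2u(x)\big]c_g(y)\,dy.$$
We use $c_g(y)\le g/y^2$. For $|y|\le\langle x\rangle/2$, the bracket has absolute value at most $Cy^2\langle x\rangle^{-3}$, so this range contributes at most $Cg\langle x\rangle^{-2}$. The remaining range contributes at most
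$$Cg\big(\|u\|_{L^1}\langle x\rangle^{-2}+|u(x)|\langle x\rangle^{-1}\big)\le Cg\langle x\rangle^{-2}.\qquad∎$$

### A.5 Proof of Theorem 3.4

(a) Take one neuron with $b=0$ and $\tau=1$, and let $U=v_i-w_i$. By (1), each of $\beta$, $\beta+U$ and $\beta-U$ has law $P$. With $\psi_t=\min(\psi,\psi(t))$, it follows that
$$\mathbb E\big[\psi_t(\beta+U)+\psi_t(\beta-U)-2\psi_t(\beta)\big]=0.$$
On the event $E_t=\{|\beta+U|\le t,\ |\beta-U|\le t\}$, the bracket equals $\Delta(\beta,U)$. Elsewhere it is at least $-2\psi(t)$. Hence
$$\mathbb E[\Delta(\beta,U);E_t]\le4\psi(t)\,\mathbb P(|Z|>t).$$
The right side tends to zero along a sequence $t\to\infty$. Monotone convergence gives $\mathbb E\Delta(\beta,U)=0$, so $U=0$ almost surely.

(b) For $\nu\le1$ we have $f\ge c\langle x\rangle^{-2}$. By Lemma A.2, $f_g\ge0$ for some $g$ that depends only on $\nu$. Thus $Z\overset d=Z'+g\Xi$, where $Z'$ has density $f_g$. Apply Theorem 3.2 with scales $g\tau_j$, and add an independent $\tau_jZ'_j$ to each bias. ∎

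### A.6 Proof of Theorem 3.5

**Upper bounds.** We assume $R\ge1$ and prune the neurons independently. Neurons with $w_j=0$ simply keep their latent bias.

It suffices to find a random pruning with the stated expected sparsity whose law of $z$ is within total variation $\varepsilon/2$ of the latent law. Markov's inequality and the conditioning argument (6) then give a deterministic network, at the cost of a factor $2/\varepsilon$.

*Case $\nu\le1$.* This follows from Theorem 3.4(b).

*Case $1<\nu<2$.* For small $g$, put $L=g^{-1/(\nu-1)}$ and $W(x)=\langle x\rangle^{-\nu-1}+g\langle x\rangle^{-2}$. We claim that, for some $A$ independent of $g$,
$$\tilde q(x):=f_g(x)+\frac{Ag}{L^2+x^2}\ge cW(x).$$
Lemma A.2 gives $f_g\ge c_1\langle x\rangle^{-\nu-1}-C_1g\langle x\rangle^{-2}$. Choose $a\le1$ with $C_1a^{\nu-1}\le c_1/2$.

- If $\langle x\rangle\le aL$, then $g\langle x\rangle^{-2}\le a^{\nu-1}\langle x\rangle^{-\nu-1}$, so $f_g\ge c_1W/4$.
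- If $\langle x\rangle>aL$, then $L^2+x^2\le(1+a^{-2})\langle x\rangle^2$, so $A=(C_1+1)(1+a^{-2})$ suffices.

This proves the claim. We also have $|\tilde q''|\le CW$ and $W(x+y)\le W(x)\langle y\rangle^{\nu+1}$.

The mass of $\tilde q$ is $1+\delta$, where $\delta=\pi Ag^{\nu/(\nu-1)}$. By Lemma A.1, the density $q=\tilde q/(1+\delta)$ has mean bandwidth at most $C$, uniformly in $g$. Apply Lemma 3.1 with $D\sim q$. Each neuron keeps at most $CR^2/g$ weights on average, and its error has density
$$q*c_g=\frac{f+\delta\,c_{L+g}}{1+\delta}.$$
This density is within total variation $\delta$ of $f$. Coupling the neurons in order gives a total variation of at most $N\delta$. We choose $N\delta=\varepsilon/2$, so that $1/g\asymp N^{1-1/\nu}$.

*Case $2<\nu\le\infty$.* Keep the latent bias, and draw $s$ indices $I_t$ as in Lemma 3.1. Set
$$v=\frac{\|w\|_1}s\sum_{t\le s}\operatorname{sgn}(w_{I_t})e_{I_t},\qquad U=\langle v-w,h\rangle,\qquad a=R^2/s\le1/2.$$
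Then $\mathbb EU=0$, and Hoeffding's lemma gives $\mathbb Ee^{tU}\le e^{at^2/2}$.

For finite $\nu$, Taylor's theorem and (7) give
$$|\mathbb Ef(x-U)-f(x)|\le Cf(x)\,\mathbb E\big[U^2\langle U\rangle^{\nu+1}\big]\le Caf(x).$$
So the $\chi^2$ divergence of the law of $Z+U$ from $P$ is at most $Ca^2$. In the Gaussian case, let $U'$ be an independent copy of $U$. The same divergence equals
$$\mathbb Ee^{UU'}-1\le\mathbb Ee^{aU^2/2}-1\le(1-a^2)^{-1/2}-1\le a^2.$$

The KL divergence is at most the $\chi^2$ divergence. By the chain rule and Pinsker's inequality, the two laws of $z$ are within total variation $Ca\sqrt N$. Thus $s\asymp R^2\sqrt N$ suffices.

*Case $\nu=2$.* We let the number of samples depend on the bias. For small $a=R^2/s$, put
$$s'=\lceil R^2a^{-0.9}\rceil\le s,\qquad a'=R^2/s'\asymp a^{0.9},\qquad L=a^{-1/40}.$$
Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Define
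$$\zeta_L(x)=\zeta\Big(\frac{\log|x|}{\log L}\Big),\qquad\Pi=f+\zeta_L(1-f),\qquad q_2=\frac a{a'-a}(\Pi-f),\qquad q_1=f-q_2.$$
The function $q_2\ge0$ is supported in $[-L,L]$, and it and its first three derivatives are $O(L^{-4})$. Since $f\asymp\langle x\rangle^{-3}$, all four are bounded in absolute value by $f$ when $a$ is small. In particular, $q_1\ge0$. Also $aq_1+a'q_2=a\Pi$.

Draw the bias noise from the mixture $f=q_1+q_2$. Use $s$ samples in the first component and $s'$ in the second. The two sampling errors have variances $Va$ and $Va'$, with the same $V\in[0,1]$. By Taylor's theorem and (7), the total error has density
$$f+\tfrac12Va\,\Pi''+O\big((a')^{3/2}f\big).$$
Moreover,
$$|\Pi''(x)|\le\frac C{x^2\log L}\mathbf 1_{\{\sqrt L\le|x|\le L\}}+Cf(x)\mathbf 1_{\{|x|\ge\sqrt L\}},$$
so $\int(\Pi'')^2/f\le C/\log L$. The $\chi^2$ divergence per neuron is therefore at most $Ca^2/\log(1/a)$. As in the previous case, $s\asymp R^2\sqrt{N/\log N}$ suffices.

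**Lower bounds.** Put $N'=\lfloor N/2\rfloor$. In the four cases of the theorem, in order, let
$$a_N=N,\qquad N^{1/\nu},\qquad\sqrt{N\log N},\qquad\sqrt N.$$
We show that $cR^2N^2/a_N$ weights are necessary.

*The instance.* Take $n\ge4R^2N^2$ and $w=(R/n)\mathbf 1\in\mathbb R^n$. A group $\mathcal A$ of $N'$ neurons reads $h_j=x$ with weights $w$. All other neurons have $h_j=0$, and $\mathcal B$ is a group of $N'$ of them. All biases are zero.

The input is $0$, $\mathbf 1$ or a uniform sign vector, each with probability $1/3$. The label is $y=\langle w,x\rangle$. Define the residuals $r_j=z_j-y$ for $j\in\mathcal A$ and $r_j=z_j$ for $j\in\mathcal B$. For a constant $B\ge1$ chosen below, the loss is zero if both of the following tests pass, and one otherwise.

1. At most $N'/100$ indices $j\in\mathcal A$ have $|r_j|>B$.
2. If $\nu>1$, then $\big|\sum_{j\in\mathcal A}\psi(r_j)-\sum_{j\in\mathcal B}\psi(r_j)\big|\le Ba_N$.

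The noiseless network has zero loss.

*The latent loss.* By Markov's inequality, the first test fails with probability at most $100\,\mathbb P(|Z|>B)$. The statistic in the second test is a sum of $N'$ independent symmetric variables $\psi(Z)-\psi(Z')$, each bounded in absolute value by $\max(|Z|,|Z'|)$. Truncating at $t=Ba_N$ and using Chebyshev's inequality bounds its failure probability by
$$N\,\mathbb E\min(1,Z^2/t^2).$$
The expectation is $O(t^{-\nu})$ for $1<\nu<2$, $O(t^{-2}\log t)$ for $\nu=2$, and $O(t^{-2})$ for $\nu>2$. So a sufficiently large $B=B(\nu)$ gives $\mathcal L\le1/200$.

*Any good network is dense.* Suppose that deterministic parameters $(\beta_j,v_j)$ have loss at most $3/200$. They pass the tests at $x=0$ and at $x=\mathbf 1$. The event $E$ that they pass at both $\xi$ and $-\xi$ has probability at least $9/10$.

For $j\in\mathcal A$, put $u_j=v_j-w$, so that $r_j(x)=\beta_j+\langle u_j,x\rangle$. By (4), the event
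$$E_j=E\cap\{|\langle u_j,\xi\rangle|\ge\|u_j\|_2/2\}$$
has probability at least $3/16-1/10\ge1/12$.

At least $0.98N'$ indices satisfy both $|r_j(0)|\le B$ and $|r_j(\mathbf 1)|\le B$. If such an index has $\|u_j\|_2>4B$, then $|r_j(\xi)|>B$ on $E_j$. Taking expectations in the first test shows that at most $0.12N'$ indices are of this kind. So there is a set $G\subseteq\mathcal A$ with $|G|\ge0.86N'$ on which
$$|\beta_j|\le B,\qquad|\langle u_j,\mathbf 1\rangle|\le2B,\qquad\|u_j\|_2\le4B.$$

We claim that
$$\sum_{j\in G}\|u_j\|_2^2\le Ca_N.\tag{8}$$
For $\nu\le1$ this is immediate. For $\nu>1$, note that the sum over $\mathcal B$ does not depend on $x$. The second test at $0$, $\xi$ and $-\xi$ therefore gives
$$\sum_{j\in\mathcal A}\Delta(\beta_j,\langle u_j,\xi\rangle)\le4Ba_N\qquad\text{on }E.$$
All terms are nonnegative. For $j\in G$, the $j$-th term is at least $\psi''(3B)\|u_j\|_2^2/4$ on $E_j$. Taking expectations proves (8).

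Let $s_j=\|v_j\|_0$. If some $s_j$ exceeds $n/4$, we are done. Otherwise, for $j\in G$,
$$2B\ge|\langle u_j,\mathbf 1\rangle|\ge\tfrac34R-\sqrt{s_j}\,\|u_j\|_2.$$
For $R\ge8B$, this gives $\sqrt{s_j}\,\|u_j\|_2\ge R/2$. By the Cauchy–Schwarz inequality and (8),
$$\big(|G|R/2\big)^2\le Ca_N\sum_js_j,$$
which is the required bound. ∎

### A.7 Proof of Theorem 3.6

The function $\lambda=\lambda_\nu$ is even. It is also continuous, because $1/\lambda$ is the sum of the squares of the orthonormal polynomials of degree less than $\nu/2$.

*Lower bound.* Choose a neuron $j$ that uses weight $e$, and give it the constant input with value $s\in[-1,1]$ in that coordinate and zero elsewhere. A lossless pruning satisfies
$$\beta_j+sv_e\overset d=b_j+\tau Z_j+s(w_e+\sigma Z'_e).$$
For an integer $k<\nu$, the cases $s=0$ and $s=1$ show that $\beta_j$ and $v_e$ have finite $k$-th absolute moments. Compare the coefficients of $s^k$ in the $k$-th moments of the two sides. This shows that $Y=(v_e-w_e)/\sigma$ has the same moments as $Z$ of all integer orders below $\nu$.

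If $p$ is the extremal polynomial at $-w_e/\sigma$, then
$$\mathbb P(v_e=0)\le\mathbb E\,p(Y)^2=\lambda(w_e/\sigma).$$
In the Gaussian case all moments agree, so $Y$ is Gaussian and $v_e\neq0$ almost surely.

For the upper bound we need one more lemma. Here $P=t_\nu$.

**Lemma A.3.** *For each $\delta>0$ there is $t_0>0$ with the following property. For every $|u|\le A$, some probability measure $Q_u$ satisfies $\hat Q_u=\hat P$ on $[-t_0,t_0]$ and $Q_u(\{u\})\ge\lambda(u)-\delta$.*

*Proof.* Fix an integer $r>\nu/2$. For $L\ge2$, let $P_L$ be the restriction of $(1-1/L)P$ to $[-L,L]$. Put
$$\lambda^L(u)=\min\Big\{\int p^2\,dP_L:\ \deg p\le r,\ p(u)=1\Big\}.$$
These functions are continuous, increasing in $L$, and at most $\lambda$.

For fixed $u$, the minimizers are bounded in $L^2(P_2)$. So a subsequence converges to a polynomial $p$ with $p(u)=1$ and $\int p^2\,dP\le\lim_L\lambda^L(u)$. Finiteness of this integral forces $\deg p<\nu/2$. Hence $\lambda^L\to\lambda$, and by Dini's theorem the convergence is uniform on $[-A,A]$. Fix $L$ such that
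$$a(u):=(1-1/L)\lambda^L(u)\ge\lambda(u)-\delta\qquad\text{for all }|u|\le A.$$

The functional $\Lambda(p)=\int p\,dP_L-a(u)p(u)$ satisfies
$$\Lambda(p^2)\ge L^{-1}\int p^2\,dP_L>0\qquad\text{for }p\ne0,\ \deg p\le r.$$
Gauss quadrature [17] therefore gives a positive measure $G_0$ with $r$ atoms that agrees with $\Lambda$ up to degree $2r-1$. Each node equals $\Lambda(xp^2)/\Lambda(p^2)$ for its Lagrange polynomial $p$. Since $|\Lambda(xp^2)|\le(L+A)\int p^2\,dP_L$, all nodes have absolute value at most $L(L+A)$.

Let $G$ be $G_0$ plus an atom of mass $a(u)$ at $u$, and put $H=P_L-G$. The signed measure $H$ has total variation at most $2$ and support bounded uniformly in $u$. Its moments of orders $0,\dots,2r-1$ vanish.

Let $K$ be a real Schwartz function with $\hat K=1$ on $[-1,1]$, and put $K_t(x)=tK(tx)$. For $t\le1$, Taylor's theorem gives
$$|H*K_t(x)|\le Ct^{2r+1}\langle tx\rangle^{-\nu-1}\le Ct^{2r-\nu}f(x),$$
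with $C$ independent of $u$ and $t$. Choose $t_0$ so that this is at most $f/L$. The density of $P-P_L$ is at least $f/L$, so
$$Q_u=G+(P-P_L)+H*K_{t_0}$$
is a positive measure with an atom of mass at least $a(u)$ at $u$. Its Fourier transform equals $\hat P$ on $[-t_0,t_0]$. In particular, its total mass is one. ∎

*Upper bound.* By (7) and Lemma A.1, we can draw independent pairs $(Z_j,T_j)$ as in Definition 2.3, with $\mathbb ET_j\le C$. Put $\beta_j=b_j+\tau Z_j$.

For each group $\Gamma$ of neurons that share a weight vector, let $\Theta_\Gamma=(\sigma/\tau)\sum_{j\in\Gamma}T_j$. For the weights of this group, set $v_e=w_e+\sigma Y_e$. Given all the $T_j$, the $Y_e$ are independent of one another and of the $Z_j$. Their law is $Q_{-w_e/\sigma}$ if $\Theta_\Gamma\le t_0$, and $P$ otherwise.

Condition on all the $T_j$, and let $q_j$ be the conditional density of $\tau Z_j$. At a fixed point $z$, every $h_j=h_j(x,z_1,\dots,z_{j-1})$ is a fixed vector. The joint density of the neuron values at that point is
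$$\prod_\Gamma\mathbb E\prod_{j\in\Gamma}q_j\big(z_j-b_j-\langle v_\Gamma,h_j\rangle\big).$$
Write each $q_j$ as a Fourier integral over $|\theta_j|\le T_j/\tau$. The law of $Y_e$ then enters only through its characteristic function at the frequency $-\sigma\sum_{j\in\Gamma}\theta_jh_{j,e}$. This frequency has absolute value at most $\Theta_\Gamma$.

The density is therefore unchanged if every $Y_e$ is given the law $P$, and that choice is the latent network. So the pruning is lossless.

Finally, Markov's inequality gives
$$\mathbb P(v_e\ne0)\le1-\lambda(w_e/\sigma)+\delta+\mathbb P(\Theta_\Gamma>t_0)\le1-\lambda(w_e/\sigma)+\delta+\frac{Cm\sigma}{\tau t_0}.$$
The theorem follows with $\omega(t)=\inf_{\delta>0}\{\delta+Ct/t_0(\delta)\}$. ∎
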